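\documentclass[oneside]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algorithmic}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cI}{\mathcal I}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\cO}{\mathcal O}
\newcommand{\bE}{\mathbb E}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Dgrad}{\mathrm{Dev}_{\mathrm{grad}}}
\newcommand{\Dgame}{\mathrm{Dev}_{\mathrm{game}}}
\newcommand{\Dmodel}{\mathrm{Dev}_{\mathrm{model}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\smax}{smax}

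\title{A Characterization of Algorithmic Reproducibility\\ for Convex and Minimax Optimization in Arbitrary Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optimization algorithm is reproducible if small oracle errors cause only small changes in its output. In Euclidean space, a quadratic penalty achieves the best possible reproducibility. We determine when reproducibility is possible on an arbitrary convex domain with an arbitrary norm, and how to achieve it. The answer is given by one function $\cM$, which measures the steps of reversible Markov chains with small drift in the domain. Uniformly over products of copies of the domain, the optimal squared deviation at accuracy $\epsilon$ and oracle error $\delta$ is $\Theta(\cM(\delta/\epsilon))$, with universal constants. This holds for the minimizing player in minimax problems with inexact gradients, and for minimization with inexact first-order models. For minimization with inexact gradients, the Euclidean rate $\delta^2/\epsilon^2$ is attainable on these products exactly when $\cM(\eta)=\cO(\eta)$. The lower-bounds allow unlimited computation and a shared random seed. The upper-bounds come from regularizing with a monotone operator that need not be a gradient. This freedom is necessary: on distribution functions with the Kolmogorov distance, an explicit operator gives dimension-free reproducibility and gradient complexity, while every penalty function fails.
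\end{abstract}

\tableofcontents

\section{Introduction}

Two executions of the same training procedure rarely see the same gradients. Rounding, the order of parallel summation and approximate inner computations all perturb the oracle, and the resulting models can be far apart even when their losses agree. Ahn et al.~\cite{ahn} turned this phenomenon into a mathematical problem. They asked how close the outputs of two runs can be if both must be $\epsilon$-optimal and every gradient carries an error of size $\delta$. For smooth convex minimization, they obtained the squared deviation $\delta^2/\epsilon^2$.

Zhang, Yang, Karbasi and He~\cite{zhang} found a general way to obtain such guarantees. A small quadratic penalty singles out one approximate solution, and every run that solves the penalized problem accurately ends near it. This separates reproducibility from the dynamics of the solver. It permits accelerated convergence, and it gives the deviation $\delta^2/\epsilon^2$ for convex-concave minimax problems at nearly optimal gradient complexity.

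Both works are Euclidean. In applications, the norm is dictated by what should be reproduced: a policy in total variation, a distribution in Kolmogorov distance, or a predictor at every input. The penalty argument extends whenever the domain carries a uniformly convex function of bounded range. This is only a sufficient condition, and it fails in high dimension for sets as simple as the set of distribution functions. Our first question is: \emph{Which property of a domain and a norm determines how reproducibly one can optimize?}

The second question concerns the method. In online learning, mirror descent with a suitable convex function is nearly optimal in very general geometries~\cite{sst}. A reproducible algorithm has more freedom than an online learner, since it may inspect the whole objective before it answers. \emph{Can regularization reproduce everything that an arbitrary algorithm can?}

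\subsection{Our Contributions}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\caption{Optimal deviation (Def.~\ref{def:dev}), uniformly over the powers $\cX^m$ of any geometry $\cX$ of diameter one. Here $\rho=\delta/\epsilon\le1/9$, $\cM$ is the Markov modulus of $\cX$ (Def.~\ref{def:modulus}), and all constants are universal. In the first row the opponent's geometry is arbitrary and the deviation is that of the minimizing player.}
\begin{tabular}{llcc}
\toprule
Problem & Oracle & Any algorithm & Monotone regularization\\
\midrule
Minimax & Inexact gradient & $\Omega(\cM(\rho))$ & $\cO(\cM(\rho))$\\
Minimization & Inexact model & $\Omega(\cM(\rho))$ & $\cO(\cM(\rho))$\\
Minimization & Inexact gradient & $\Omega(\cM(\rho^2))$ & $\cO(\min\{\cM(\rho),\cM(\rho^2)^2/\rho^2\})$\\
\bottomrule
\end{tabular}
\label{tab:main}
\end{table}

Our contributions are three-fold.

First, we characterize reproducibility by a geometric quantity, the \emph{Markov modulus}. Table~\ref{tab:main} summarizes Theorem~\ref{thm:main}, which is uniform in the number of blocks of the decision variable. Theorem~\ref{thm:family} treats a single block: a family of geometries admits uniformly reproducible minimax optimization if and only if its Markov moduli vanish uniformly at zero. The main work is in the lower-bounds, which convert any reversible chain into a family of convex objectives indexed by a graph of large girth.

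Second, we show that regularization attains all these upper-bounds, provided that the regularizer may be a monotone operator. The best such operator is dual to the Markov modulus (Theorem~\ref{thm:dual}). For minimization with inexact gradients, a conditional gradient method uses it with a gradient complexity that has no explicit dependence on the dimension (Theorem~\ref{thm:cg}).

Third, we show that the familiar conditions from online and statistical learning give the wrong answer. Distribution functions admit dimension-free reproducibility, although no penalty function achieves it (Theorem~\ref{thm:cdf}). Conversely, convex hulls of classes of VC dimension at most eight can force constant deviation under arbitrarily small errors (Theorem~\ref{thm:vc}).

\subsection{Related Works}

\paragraph{Related Notions.}
\emph{(Reproducibility)} The closest works are \cite{ahn,zhang}, whose definitions we extend. High-probability guarantees for the stochastic subgradient method appear in \cite{highprob}.
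\emph{(Stability)} Attia and Koren~\cite{attia} and Vary et al.~\cite{vary} use strongly and uniformly convex penalties to obtain uniformly stable algorithms in Euclidean and $\ell_p$ geometries. Stable or private predictions are possible for thresholds~\cite{dwork} and for all VC classes~\cite{dagan}.
\emph{(Replicability)} Replicability~\cite{impagliazzo} asks for identical outputs on fresh samples under a shared seed. It is closely tied to differential privacy~\cite{bun}, which for classification requires finite Littlestone dimension~\cite{alon}. Section~\ref{sec:sep} shows that neither the VC nor the Littlestone dimension characterizes reproducibility.

\paragraph{Stable Selection.}
A reproducible algorithm selects an approximate minimizer in a stable way. The Steiner point is the classical stable selector for convex sets, with a dimension-dependent constant~\cite{py}. Epasto et al.~\cite{epasto} study the trade-off between accuracy and Lipschitz continuity for linear objectives on the simplex. Mart\'inez-Rubio and Guzm\'an~\cite{mrg} construct selectors with small movement on nested subsets of $\ell_p$ balls. We are not aware of an earlier necessary and sufficient condition for reproducibility in a general geometry.

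\paragraph{Markov Cotype and Graphs of Large Girth.}
Our modulus adapts Ball's linear Markov cotype~\cite{ball} to bounded convex sets. The idea that reversible chains arise as dual certificates is also Ball's; see \cite{mn} for later developments. For Banach spaces, the related property of nontrivial Markov type was recently shown to force superreflexivity~\cite{openai}. Our domains need not be norm balls, and we do not use that result. Our lower-bounds draw on the deletion method of Erd\H{o}s~\cite{erdos}, on the homology covers of Arzhantseva, Guentner and \v{S}pakula~\cite{ags}, and on the fact that graphs of large girth obstruct slowly varying local averages~\cite{willett}.

\paragraph{Regularization Technique.}
Adding a monotone operator to a variational inequality is a classical device~\cite{browder}. Algorithm~\ref{algo:cg} is the generalized conditional gradient method (see \cite{bach}) with such an operator in place of the gradient of a penalty. Our contribution is to show that this larger class of regularizers suffices in every geometry, and that penalties do not.

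\section{Preliminaries in Reproducibility beyond Euclidean Space}

\paragraph{Notation.}
A \emph{geometry} is a compact convex set $\cX$ of diameter one in a finite-dimensional normed space. Other diameters are handled by rescaling the norm. Gradients are covectors, measured in the dual norm $\norm{\cdot}_*$, and a function is $\ell$-smooth if its gradient is $\ell$-Lipschitz. A product of $m$ geometries carries the norm and pairing
\[
\norm{x}^2=\frac1m\sum_{i=1}^m\norm{x_i}^2,\qquad \ip{g}{x}=\frac1m\sum_{i=1}^m\ip{g_i}{x_i}.
\]
It is again a geometry, and $\norm{g}_*^2=\frac1m\sum_i\norm{g_i}_*^2$. We put $\cI=[-\frac12,\frac12]$, so that $\cI^N$ is a Euclidean cube. A point $z\in\cX$ \emph{solves the variational inequality} of an operator $H$ if $\ip{H(z)}{x-z}\ge0$ for all $x\in\cX$. A solution exists whenever $H$ is continuous~\cite{hs}. Finally, $t_+=\max\{t,0\}$, and $\tilde\cO$ hides logarithmic factors.

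\begin{definition}\label{def:oracle}
We consider three settings, each with an $\ell$-smooth objective $F$.

$(i)$ \emph{Minimization with inexact gradients.} The function $F$ is convex on $\cX$, and the oracle returns $G(x)$ with $\norm{G(x)-\nabla F(x)}_*\le\delta$.

$(ii)$ \emph{Minimax optimization with inexact gradients.} The function $F$ is convex-concave on $\cX\times\cY$, where $\cY$ is another geometry. The oracle returns each of $\nabla_xF$ and $\nabla_yF$ with error at most $\delta$ in its own dual norm.

$(iii)$ \emph{Minimization with inexact models}~\cite{dgn}. The function $F$ is convex on $\cX$. At $x$, the oracle returns an affine function $a$ with $0\le F(y)-a(y)\le\frac\ell2\norm{y-x}^2+\delta$ for all $y\in\cX$.
\end{definition}

An algorithm knows the geometries and $\ell,\epsilon,\delta$. It makes finitely many queries and may be randomized. It is \emph{$\epsilon$-accurate} if its expected optimality gap, or duality gap in $(ii)$, is at most $\epsilon$ for every objective and admissible oracle.

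\begin{definition}\label{def:dev}
The \emph{deviation} of an algorithm is the supremum of $\bE\norm{\hat x-\hat x'}^2$, where $\hat x,\hat x'\in\cX$ are its outputs on the same objective with two admissible oracles. The runs may share their seed. We take the infimum over $\epsilon$-accurate algorithms, and then the supremum over $\ell$ and, in $(ii)$, over $\cY$. By scaling, the result depends on $\epsilon,\delta$ only through $\rho=\delta/\epsilon$. In the three settings we denote it by $\Dgrad(\cX,\rho)$, $\Dgame(\cX,\rho)$ and $\Dmodel(\cX,\rho)$.
\end{definition}

These quantities are nondecreasing in $\rho$. As in the regularized minimax guarantees of \cite{zhang}, the smoothness constant may affect the running time but not the deviation.

Let $(\omega_t)$ be a stationary reversible Markov chain on a finite set $\Omega$, with transition matrix $P$ and positive stationary distribution. For a vector-valued map $h$ on $\Omega$ and $\eta>0$, put
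\[
\cE(h)=\bE\norm{h(\omega_1)-h(\omega_0)}^2,\qquad
R_\eta=\eta(\eta I+I-P)^{-1}=\sum_{t\ge0}\frac{\eta}{(1+\eta)^{t+1}}P^t .
\]
The matrix $R_\eta$ averages over about $1/\eta$ steps. The identity $h=R_\eta f$ is equivalent to $h-Ph=\eta(f-h)$.

\begin{definition}\label{def:modulus}
The \emph{Markov modulus} of $\cX$ is $\cM(\eta)=\cM_\cX(\eta)=\sup\cE(R_\eta f)$, where the supremum is over all such chains and all maps $f:\Omega\to\cX$.
\end{definition}

Informally, $\cM(\eta)$ is the largest mean squared step of a reversible motion in $\cX$ whose drift is an $\eta$-fraction of a chord of $\cX$.

\section{Optimal Reproducibility in an Arbitrary Geometry}

We now state the characterization. All proofs are in the appendices.

\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ such that, for every geometry $\cX$ and $0<\rho\le1/9$,
\begin{align*}
c\,\cM(\rho)&\le\sup_m\Dgame(\cX^m,\rho)\le C\cM(\rho),\\
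c\,\cM(\rho)&\le\sup_m\Dmodel(\cX^m,\rho)\le C\cM(\rho),\\
c\,\cM(\rho^2)&\le\sup_m\Dgrad(\cX^m,\rho)\le C\min\{\cM(\rho),\ \cM(\rho^2)^2/\rho^2\}.
\end{align*}
Deterministic regularized algorithms attain all the upper-bounds.
\end{theorem}

The last line identifies the geometries in which the Euclidean rate survives. If $\cM(\eta)\le K\eta$ for all $\eta$, the deviation is $\cO(K^2\delta^2/\epsilon^2)$. Conversely, a deviation of at most $K\rho^2$ on all powers, for all $\rho\le1/9$, forces $\cM(\eta)=\cO(K\eta)$.

The first two lines are informative even in Euclidean space, where $\cM(\eta)=\Theta(\eta)$ for $\eta\le1$. In high dimension, a Euclidean player facing an arbitrary opponent has optimal deviation $\Theta(\delta/\epsilon)$, compared with $\Theta(\delta^2/\epsilon^2)$ against a Euclidean opponent~\cite{zhang}. The hard opponent is a simplex, as in robust optimization over finitely many scenarios.

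The powers cannot be dropped from the constant-factor statement. On a segment with inexact models, the midpoint of the $\epsilon/2$-optimal set of a reconstructed objective moves by only $\cO(\rho)$. They can be dropped when we ask whether reproducibility is possible at all.

\begin{theorem}\label{thm:family}
For any family $\mathfrak F$ of geometries, the following are equivalent.
\begin{enumerate}
\item[(a)] $\sup_{\cX\in\mathfrak F}\cM_\cX(\eta)\to0$ as $\eta\to0$.
\item[(b)] $\sup_{\cX\in\mathfrak F}\Dgame(\cX,\rho)\to0$ as $\rho\to0$.
\item[(c)] $\sup_{\cX\in\mathfrak F}\Dmodel(\cX,\rho)\to0$ as $\rho\to0$.
\item[(d)] $\sup_{\cX\in\mathfrak F}\sup_N\Dgrad(\cX\times\cI^N,\rho)\to0$ as $\rho\to0$.
\end{enumerate}
\end{theorem}

\subsection{Monotone Regularizers}

The penalty $\frac12\norm{x-x_0}^2$ enters the analysis of \cite{zhang} through its gradient, which introduces little bias and is strongly monotone. We keep these two properties and drop the requirement of being a gradient.

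\begin{definition}
An \emph{$(\eta,\sigma)$-regularizer} is a continuous covector field $A$ on $\cX$ such that, for all $x,y\in\cX$,
\begin{align}
\ip{A(x)}{y-x}&\le1,\tag{R1}\label{R1}\\
\ip{A(x)-A(y)}{x-y}&\ge\eta\left(\norm{x-y}^2/\sigma-1\right)_+.\tag{R2}\label{R2}
\end{align}
\end{definition}

Thus $A$ is monotone, and strongly monotone at distances well above $\sqrt\sigma$. The zero field is an $(\eta,1)$-regularizer. In a Euclidean geometry, $x-x_0$ is an $(\eta,\eta)$-regularizer for any $x_0\in\cX$. By Jensen's inequality, $(\eta,\sigma)$-regularizers applied block by block give an $(\eta,\sigma)$-regularizer on a product.

\begin{theorem}\label{thm:dual}
For every $\eta>0$, every geometry has an $(\eta,48\cM(\eta))$-regularizer. Conversely, every $(\eta,\sigma)$-regularizer satisfies $\sigma\ge\cM(\eta)/3$.
\end{theorem}

The conditions \eqref{R1} and \eqref{R2} are linear in $A$. Since \eqref{R2} is symmetric in $x$ and $y$, its multipliers are the edge weights of a reversible chain. This is why such chains govern the problem.

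\subsection{Inexact Gradients for Minimization Problems}

Algorithm~\ref{algo:cg} accesses the regularizer through subproblems with a linear objective. These subproblems use no oracle calls.

\begin{algorithm}[ht]
\caption{Conditional Gradient with a Monotone Regularizer}\label{algo:cg}
\begin{algorithmic}
\STATE \textbf{Input:} Regularizer $A$, weight $r$, stepsize $\alpha$, iteration number $T$, any $x_{-1}\in\cX$.
\STATE Let $S(g)$ denote a solution of the variational inequality of $s\mapsto g+rA(s)$.
\STATE $x_0=S(G(x_{-1}))$.
\FOR{$t=0,\dots,T-1$}
\STATE $s_t=S(G(x_t))$ and $x_{t+1}=(1-\alpha)x_t+\alpha s_t$.
\ENDFOR
\STATE \textbf{Output:} $x_T$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:cg}
Let $A$ be an $(\eta,\sigma)$-regularizer, and suppose $\rho\le1/9$ and $9\rho\sqrt\sigma\le\eta\le1$. Set
\[
r=\frac\epsilon9,\qquad\mu=\frac{r\eta}\sigma,\qquad\alpha=\min\Big\{1,\frac\mu{8\ell}\Big\},\qquad T=\Big\lceil\frac2\alpha\log\frac{2r+\ell+\mu}{r\eta}\Big\rceil .
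\]
Then Algorithm~\ref{algo:cg} is $\epsilon$-accurate, its gradient complexity is $\tilde\cO(1+\ell\sigma/(\epsilon\eta))$, and its deviation is at most $40\sigma$. The two runs may start from different points.
\end{theorem}

\subsection{Minimax Problems and Inexact Models}

In the other two settings we reconstruct the problem from queries on a net and then regularize it. The opponent needs no regularization.

\begin{algorithm}[ht]
\caption{Reconstruction and Monotone Regularization}\label{algo:net}
\begin{algorithmic}
\STATE \textbf{Input:} Regularizer $A$ on $\cX$, weight $r=\epsilon/2$.
\STATE Query the oracle on a sufficiently fine net of the domain.
\STATE \emph{Minimax:} Build continuous fields $\hat G_x,\hat G_y$ within $2\delta$ of $\nabla_xF,\nabla_yF$. Set $H=(\hat G_x+rA,\,-\hat G_y)$.
\STATE \emph{Models:} Build a smooth convex $\hat F$ with $-\delta/2\le F-\hat F\le3\delta/2$. Set $H=\nabla\hat F+rA$.
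\STATE \textbf{Output:} A solution of the variational inequality of $H$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:net}
Let $0<\rho\le1/8$ and let $A$ be a $(\rho,\sigma)$-regularizer. In settings $(ii)$ and $(iii)$, Algorithm~\ref{algo:net} is $\epsilon$-accurate and has deviation at most $17\sigma$.
\end{theorem}

\begin{remark}
Algorithm~\ref{algo:net} establishes what is attainable, and its net can be exponentially large in the dimension. We also make no claim that the regularizer of Theorem~\ref{thm:dual} can be computed efficiently in every geometry.
\end{remark}

\section{Lower-bounds for Arbitrary Algorithms}

All our lower-bounds come from one combinatorial configuration. Graphs are finite and simple, and a path has distinct vertices.

\begin{definition}
Let $n\ge2$ and $\gamma,\Gamma>0$. An \emph{$(n,\gamma,\Gamma)$-compass} in $\cX$ consists of a graph of minimum degree at least four, a point $x_w\in\cX$ for each vertex $w$, and $1$-Lipschitz affine functions $\lambda_{uv}=-\lambda_{vu}$ for each edge $uv$. We require $|\lambda_{uv}(x_w)|\le\Gamma$ for all edges and vertices, and
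\[
\gamma\le\lambda_{v_0v_1}(x_{v_t})\le2\gamma\qquad\text{for every path }v_0,v_1,\dots,v_t\text{ with }1\le t\le n .
\]
\end{definition}

The point $x_w$ orients every nearby edge towards $w$. We attach to $w$ an objective that asks for this behavior, with a tolerance that grows slowly with the distance from $w$. Adjacent vertices then have almost the same objective. Each of them must nevertheless attract its own incident edges on average, so their outputs disagree along some edge.

\begin{lemma}\label{lm:hard}
Suppose $\cX$ contains an $(n,\gamma,\Gamma)$-compass.

$(i)$ If $\rho\ge64\Gamma/(\gamma n)$, then $\Dgame(\cX,\rho)$ and $\Dmodel(\cX,\rho)$ are at least $\gamma^2/16$.

$(ii)$ If $\rho\ge256\Gamma/(\gamma\sqrt n)$, then $\Dgrad(\cX\times\cI^N,\rho)\ge\gamma^2/32$ for some $N$.
\end{lemma}

The Markov modulus controls an average over single steps, whereas a compass constrains every path. The next two lemmas bridge this gap.

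\begin{lemma}\label{lm:power}
For every $\cX$ and $n\ge2$, some power of $\cX$ contains an $(n,\gamma,7\gamma)$-compass with $\gamma^2\ge10^{-7}\cM(1/n)$.
\end{lemma}

\begin{lemma}\label{lm:single}
For every $\theta\in(0,1)$ and $n\ge2$ there is $\eta>0$ such that every geometry with $\cM(\eta)>\theta$ contains an $(n,\theta/12,1)$-compass.
\end{lemma}

In both proofs we first make almost all trajectories of a chain behave alike. Lemma~\ref{lm:power} does so by running independent copies, and Lemma~\ref{lm:single} by observing the chain at a suitable time scale. We then sample a sparse graph from the chain and delete its few exceptional paths.

\section{Comparison with Penalties and Learnability}\label{sec:sep}

Let $\cC_d=\{x:0\le x_1\le\dots\le x_d\le1\}$ with the $\ell_\infty$ norm. This is the set of distribution functions on $d+1$ ordered points with the Kolmogorov distance, and also the domain of bounded isotonic regression. It is the convex hull of the thresholds, whose Littlestone dimension grows like $\log d$.

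\begin{theorem}\label{thm:cdf}
$(i)$ With $x_0=0$ and $x_{d+1}=1$, the field
\[
A(x)_k=(x_{k+1}-x_{k-1})(x_{k-1}+x_k+x_{k+1}),\qquad k=1,\dots,d,
\]
is an $(\eta,\eta^{2/3})$-regularizer on $\cC_d$ for all $\eta$ and $d$. For $0<\delta\le\epsilon/9$, Algorithm~\ref{algo:cg} therefore attains deviation at most $360\,\delta/\epsilon$ with $\tilde\cO(1+\ell/\sqrt{\epsilon\delta})$ gradients, independently of $d$.

$(ii)$ Let $\log_2d\ge\lceil16\epsilon/\delta\rceil$, and let $\psi$ be any proper function on $\cC_d$, possibly depending on $d,\epsilon,\delta$. Suppose that for every $g$, a minimizer $x(g)$ of $\psi(x)-\ip gx$ is $\epsilon$-optimal for the objective $-\ip gx$. Then there are $g,g'$ with $\norm{g-g'}_1\le\delta$ and $\norm{x(g)-x(g')}_\infty>1/4$.
\end{theorem}

Part $(ii)$ says that every penalty has constant deviation in high dimension, already on linear objectives. Up to scaling, the field in $(i)$ is the Zabusky--Kruskal discretization of the product of a function and its derivative~\cite{zk}. Its monotonicity comes from a Cram\'er--von Mises type distance.

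Thresholds have VC dimension one, so one might expect statistical simplicity to explain part $(i)$. The next result rules out this explanation.

\begin{theorem}\label{thm:vc}
For every $\rho>0$ there is a class $\mathcal H\subseteq\{0,1\}^d$ of VC dimension at most $8$ whose convex hull $\cX$, with the $\ell_\infty$ norm, satisfies $\Dgame(\cX,\rho)\ge1/64$ and $\Dmodel(\cX,\rho)\ge1/64$. Moreover, $\Dgrad(\cX\times\cI^N,\rho)\ge1/128$ for some $N$.
\end{theorem}

\section{Conclusion}

Reversible Markov chains with small drift determine the limits of reproducibility, and regularization by monotone operators attains these limits up to constants for minimax problems and for inexact models. Three questions remain. For minimization with inexact gradients, our bounds decide when reproducibility and the Euclidean rate are possible on powers, but they do not match in general. Our minimization lower-bounds also use large smoothness constants, so better deviations may be possible when $\ell/\epsilon$ is fixed. Finally, we do not know whether optimal reproducibility is compatible with near-optimal gradient complexity in every geometry, as it is for Euclidean minimax problems~\cite{zhang}.

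\appendix

\section{The Markov Modulus and Monotone Regularizers}

This section proves Theorem~\ref{thm:dual}. We first collect elementary properties of $\cM$.

\begin{lemma}\label{lm:basic}
$(i)$ $\cM(\eta)$ is nondecreasing, $\cM(\eta)/\eta$ is nonincreasing, and $\cM(\eta)\ge\eta/9$ for $\eta\le1$.

$(ii)$ Let $\Omega$ be finite, $c\ge0$ symmetric on $\Omega^2$, $k\ge0$ on $\Omega$, and $h,f:\Omega\to\cX$. If $\sum_jc_{ij}(h_i-h_j)=k_i(f_i-h_i)$ for all $i$, then for every $\eta>0$,
\[
\sum_{i,j}c_{ij}\norm{h_i-h_j}^2\le\cM(\eta)\Big(\sum_{i,j}c_{ij}+\frac1\eta\sum_ik_i\Big).
\]
\end{lemma}

\begin{proof}
Suppose $h,f$ are $\cX$-valued and $(h-Ph)_i=\eta_i(f_i-h_i)$ with $0\le\eta_i\le\eta$. Then $h=R_\eta f'$, where $f_i'=h_i+(\eta_i/\eta)(f_i-h_i)\in\cX$, so $\cE(h)\le\cM(\eta)$. This proves that $\cM$ is nondecreasing. It also proves $(ii)$: add $k_i/\eta$ to $c_{ii}$, discard states of zero weight, and normalize $c$ to be the law of $(\omega_0,\omega_1)$.

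For $t\in(0,1]$, replacing $P$ by $(1-t)I+tP$ multiplies both $h-Ph$ and $\cE(h)$ by $t$. Hence $\cM(t\eta)\ge t\cM(\eta)$. Finally, take two states that switch with probability $\eta$, and let $f$ send them to points at distance one. The values of $R_\eta f$ are at distance $1/3$, so $\cE(R_\eta f)=\eta/9$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dual}]
For the converse, let $h=R_\eta f$ and write $h_t=h(\omega_t)$. By \eqref{R2}, reversibility and \eqref{R1},
\[
\eta\big(\cE(h)/\sigma-1\big)\le\bE\ip{A(h_0)-A(h_1)}{h_0-h_1}=2\eta\,\bE\ip{A(h_0)}{f(\omega_0)-h_0}\le2\eta .
\]
Thus $\cM(\eta)\le3\sigma$. We prove existence in three steps, with $\sigma_0=12\cM(\eta)$.

\emph{Step 1: the dual certificate.} We claim that \eqref{R1} and \eqref{R2}, with $\sigma=\sigma_0$, can be satisfied on any finite $S\subset\cX$. Suppose not. Farkas' lemma gives multipliers $k(x,y)\ge0$ for \eqref{R1} and $c(x,y)=c(y,x)\ge0$ for \eqref{R2}, with total $\kappa=\sum_{x,y}k(x,y)$, such that
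\begin{equation}\label{eq:farkas}
\sum_yc(x,y)(x-y)=\sum_yk(x,y)(y-x)\quad(x\in S),\qquad
\frac\eta2\sum_{x,y}c(x,y)\Big(\frac{\norm{x-y}^2}{\sigma_0}-1\Big)_+>\kappa .
\end{equation}
By slightly increasing each $k(x,x)$, we may assume $k(x):=\sum_yk(x,y)>0$. The right side of the first identity is $k(x)(f(x)-x)$ for some $f(x)\in\cX$.

Call an ordered pair $e=(e^-,e^+)$ \emph{long} if $\norm{e^--e^+}^2>\sigma_0$. Put $p=\sum_ec(e)$ and $E=\sum_ec(e)\norm{e^--e^+}^2$, where $e$ ranges over long pairs. The inequality in \eqref{eq:farkas} reads
\begin{equation}\label{eq:contra}
E>\sigma_0(p+2\kappa/\eta).
\end{equation}

\emph{Step 2: eliminating the short pairs.} For a long pair $e$, let $\bar e$ be its reverse and $z_e=\frac34e^-+\frac14e^+$. Let $b(x)=\sum_{e:e^-=x}c(e)$, and let $L$ be the Laplacian of the weights $c$ on the pairs that are not long. The matrix $L+\mathrm{diag}(4b+k)$ is symmetric and strictly diagonally dominant, with nonpositive off-diagonal entries. Its inverse $Q$ is therefore symmetric and entrywise nonnegative, and $Q(4b+k)=\mathbf 1$.

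Since $e^--e^+=4(e^--z_e)$, the identity in \eqref{eq:farkas} expresses each $x\in S$ as the convex combination
\[
x=\sum_{e'}4Q(x,e'^-)c(e')\,z_{e'}+\sum_yQ(x,y)k(y)f(y).
\]
Apply this to $x=e^-$ and use $z_e-z_{\bar e}=2(e^--z_e)$. We obtain $\sum_{e'}c'(e,e')(z_e-z_{e'})=k'(e)(f_e-z_e)$ for some $f_e\in\cX$, where
\[
c'(e,e')=c(e)\mathbf 1[e'=\bar e]+8c(e)Q(e^-,e'^-)c(e'),\qquad k'(e)=2c(e)(Qk)(e^-).
\]
The weights $c'$ are symmetric. As $Qb\le1/4$ entrywise, $\sum c'=p+8b^\top Qb\le3p$ and $\sum k'=2b^\top Qk\le\kappa/2$. The pairs $(e,\bar e)$ alone contribute $E/4$ to the left side of Lemma~\ref{lm:basic}$(ii)$. Hence $E/4\le\cM(\eta)(3p+\kappa/(2\eta))$, contradicting \eqref{eq:contra}. This proves the claim.

\emph{Step 3: compactness and smoothing.} The conditions only involve differences of points of $\cX$, so we may work in its affine hull. For an interior point $x$, finitely many constraints \eqref{R1} confine $A(x)$ to a compact set. By the claim and Tychonoff's theorem, there is a field $A_0$ on the interior satisfying \eqref{R1} and \eqref{R2} with $\sigma_0$. It is locally bounded by \eqref{R1}. It is monotone, hence continuous almost everywhere \cite[Chapter~12]{rw} and measurable.

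Let $W$ be uniform on a closed ball in the interior, put $x_W=(x+W)/2$, and define $A(x)=\frac12\bE A_0(x_W)$ on $\cX$. This convolution is continuous. Since $y-x=2(y_W-x_W)$, averaging the inequalities for $A_0$ gives \eqref{R1}, and \eqref{R2} with $\sigma=4\sigma_0$.
\end{proof}

\section{Guarantees of the Regularized Algorithms}

\subsection{Conditional Gradient}

\begin{proof}[Proof of Theorem~\ref{thm:cg}]
Fix a solution $z$ of the variational inequality of $\nabla F+rA$, the same for both runs. Define
\[
B(x)=F(x)-F(z)-\ip{\nabla F(z)}{x-z},\quad p_t=\norm{s_t-z}^2,\quad q_t=\norm{x_t-z}^2,\quad\Delta_t=F(x_t)-\min F .
\]
The assumptions give $\delta\le r$ and $\delta^2/\mu\le r\eta$. The choice of $\alpha$ gives $\frac\ell2\norm{x_{t+1}-x_t}^2\le\frac{\alpha\mu}8(p_t+q_t)$.

By the definition of $s_t$ and \eqref{R1}, $\ip{\nabla F(x_t)}{s_t-x}\le r+\delta\le2r$ for all $x\in\cX$. Smoothness and convexity yield
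\begin{equation}\label{eq:gap}
\Delta_{t+1}\le(1-\alpha)\Delta_t+2\alpha r+\frac{\alpha\mu}8(p_t+q_t).
\end{equation}
The same argument for the initial full step gives $\Delta_0\le2r+\ell/2$.

Adding the variational inequalities of $s_t$ and $z$ and using \eqref{R2}, we get
\[
\ip{\nabla B(x_t)}{s_t-z}\le r\eta-\mu p_t+\delta\sqrt{p_t}\le2r\eta-\tfrac34\mu p_t .
\]
Convexity gives $\ip{\nabla B(x_t)}{z-x_t}\le-B(x_t)$ and $q_{t+1}\le(1-\alpha)q_t+\alpha p_t$. Since $B$ is $\ell$-smooth, $V_t=B(x_t)+\frac\mu2q_t$ satisfies
\begin{equation}\label{eq:lyap}
V_{t+1}\le(1-\alpha)V_t+2\alpha r\eta+\frac{\alpha\mu}8(q_t-p_t).
\end{equation}
Let $U_t=V_t+\Delta_t$. Using $\mu q_t\le2V_t$ and $\eta\le1$ in \eqref{eq:gap} and \eqref{eq:lyap},
\[
V_{t+1}\le(1-\alpha/2)V_t+2\alpha r\eta,\qquad U_{t+1}\le(1-\alpha/2)U_t+4\alpha r .
\]
As $V_0\le U_0\le2r+\ell+\mu$, the choice of $T$ gives $V_T\le5r\eta$ and $U_T\le9r$. Therefore $\Delta_T\le\epsilon$ and $q_T\le10\sigma$. Both outputs lie within $\sqrt{10\sigma}$ of $z$.
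\end{proof}

\subsection{Reconstruction}

For finitely many numbers $t_j$, write $\smax_jt_j=\nu\log\sum_je^{t_j/\nu}$. This function is smooth, convex and $1$-Lipschitz for the maximum norm. It is at least $\max_jt_j$, and the excess is uniformly as small as we wish when $\nu$ is small.

\begin{proof}[Proof of Theorem~\ref{thm:net}]
\emph{Minimax.} Interpolate the answers with a continuous partition of unity supported near the net points. For a fine enough net, this gives the required $\hat G_x,\hat G_y$. By convexity-concavity, the variational inequality and \eqref{R1}, the output satisfies
\[
F(\hat x,y)-F(x,\hat y)\le\ip{\nabla_xF(\hat x,\hat y)}{\hat x-x}-\ip{\nabla_yF(\hat x,\hat y)}{\hat y-y}\le r\ip{A(\hat x)}{x-\hat x}+4\delta\le\epsilon .
\]
Take $(x,y)$ to be the output of the other run, and add the inequality with the runs exchanged. The values of $F$ cancel, leaving $r\ip{A(\hat x)-A(\hat x')}{\hat x-\hat x'}\le8\delta$. By \eqref{R2} with $\eta=\rho$, we have $\norm{\hat x-\hat x'}^2\le17\sigma$.

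\emph{Models.} On a net of mesh $\sqrt{\delta/\ell}$, the maximum of the returned affine functions lies between $F-3\delta/2$ and $F$. Let $\hat F$ be their $\smax$, with excess at most $\delta/2$. Convexity of $\hat F$ and the variational inequality give
\[
F(\hat x)-F(x)\le r\ip{A(\hat x)}{x-\hat x}+2\delta\le\epsilon .
\]
Adding the inequalities for two runs completes the proof as before.
\end{proof}

\section{Lower-bounds}

\subsection{Useful Lemmas}

The first lemma passes from most trajectories of a chain to all paths of a graph.

\begin{lemma}\label{lm:graph}
For every $\theta\in(0,1]$ and integer $L\ge1$ there is $\tau>0$ with the following property. Consider a finite stationary reversible chain with a symmetric set of \emph{usable} pairs of states, and with some sequences of states declared \emph{bad}. Suppose
\[
\Pr[(\omega_0,\omega_1)\text{ is usable}]\ge\theta,\qquad\Pr[(\omega_0,\dots,\omega_t)\text{ is bad}]\le\tau\quad(1\le t\le L).
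\]
Then there is a graph of minimum degree at least four, with vertices labeled by states, in which every edge is usable and no path with between $1$ and $L$ edges is bad.
\end{lemma}

\begin{proof}
Let $K=20/\theta$ and $\tau=1/(LK^L)$. Label $N$ vertices independently from the stationary distribution $\pi$. Given the labels, join each pair with usable labels $\omega,\omega'$ independently with probability $KP(\omega,\omega')/(N\pi(\omega'))$. This is symmetric by reversibility, and at most one for large $N$.

The expected number of edges is at least $K\theta(N-1)/2\ge5N$. A fixed sequence of $t+1$ distinct vertices is a bad path with probability at most $(K/N)^t\tau$. The expected number of bad paths is thus at most $N\sum_{t=1}^LK^t\tau\le N$. For some outcome, at least $4N$ edges remain after we delete one edge from each bad path. Repeatedly removing vertices of degree at most three deletes at most $3N$ more edges, so a nonempty graph remains.
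\end{proof}

The second lemma provides vectors that change slowly along edges and are weakly correlated at distant vertices. A \emph{cover} of a graph is a graph with a map $a\mapsto\bar a$ to it that sends the neighbors of each $a$ bijectively to the neighbors of $\bar a$. We use the homology cover, as in \cite{ags}.

\begin{lemma}\label{lm:cover}
For every connected graph and rational $\beta\in(0,1)$, there are a finite cover and vectors $\chi_a\in\{\pm1\}^N$ such that, for the normalized inner product,
\[
\beta^{\dist(a,b)}\le\ip{\chi_a}{\chi_b}\le\beta^{\dist(\bar a,\bar b)} .
\]
\end{lemma}

\begin{proof}
Fix a vertex $o$. For a set $a$ of edges, let $\partial a$ be its set of odd-degree vertices. The vertices of the cover are the sets $a$ with $\partial a=\{o\}\triangle\{\bar a\}$ for some vertex $\bar a$, which is then unique. Join $a$ to $a\triangle\{e\}$ for each edge $e$ at $\bar a$. The set $a\triangle b$ contains a path from $\bar a$ to $\bar b$, so $\dist(\bar a,\bar b)\le|a\triangle b|\le\dist(a,b)$.

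Let $\xi_e$ be independent signs of mean $\beta$, realized on $N$ equally likely outcomes. Then $\chi_a=\prod_{e\in a}\xi_e$ satisfies $\ip{\chi_a}{\chi_b}=\beta^{|a\triangle b|}$.
\end{proof}

\subsection{From a Compass to Hard Objectives}

\begin{proof}[Proof of Lemma~\ref{lm:hard}]
We may assume that the graph is connected. Define $g_v=\frac1{\deg v}\sum_{u\sim v}\lambda_{uv}$. If $\dist(v,w)<n$, fix a shortest path from $v$ to $w$. All neighbors $u$ of $v$ but at most one can be prepended to it, and then $\lambda_{uv}(x_w)\ge\gamma$. The possible exception is its second vertex, for which $\lambda_{uv}(x_w)\ge-2\gamma$. Since $\deg v\ge4$,
\begin{equation}\label{eq:g}
g_v(x_w)\ge\gamma/4\ \text{ if }\dist(v,w)<n,\qquad g_v(x_w)\ge-\Gamma\ \text{ always}.
\end{equation}
Set $\epsilon=\gamma/16$, let every $\smax$ below have excess at most $\gamma/16$, and note that $\Gamma\ge\gamma$.

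In each setting, we attach an objective $F_b$ and an oracle to every vertex $b$ of the graph or of a cover. We take $\ell$ to be a common smoothness constant and verify two properties.
\begin{enumerate}
\item[(1)] The oracle of $b$ is admissible for $F_b$, and for $F_a$ whenever $a\sim b$.
\item[(2)] The mean output $m_b\in\cX$ of any $\epsilon$-accurate algorithm on this oracle satisfies $g_{\bar b}(m_b)\ge\gamma/8$.
\end{enumerate}
These suffice. If $E$ is the edge set, antisymmetry gives
\[
\frac\gamma4|E|\le\sum_b\deg(b)\,g_{\bar b}(m_b)=\sum_{ab\in E}\big(\lambda_{\bar a\bar b}(m_b)-\lambda_{\bar a\bar b}(m_a)\big)\le\sum_{ab\in E}\norm{m_a-m_b}.
\]
Some edge thus has $\norm{m_a-m_b}\ge\gamma/4$. Its two oracles are admissible for the same objective. By Jensen's inequality, the $\cX$-components of the outputs satisfy $\bE\norm{\hat x-\hat x'}^2\ge\gamma^2/16$ under every coupling of the seeds.

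\emph{Minimax.} Let $\kappa=2\Gamma/n$, and let $\cY$ be the simplex on the vertices, with norm $\frac12\norm\cdot_1$. Attach to $w$ the exact oracle of
\[
F_w(x,y)=-\sum_vy_v\big(g_v(x)+\kappa\dist(v,w)\big).
\]
Adjacent vertices have equal $x$-gradients, and their $y$-gradients differ by at most $2\kappa$ in the dual norm. So (1) holds with $\delta=2\kappa$, that is, with $\rho=64\Gamma/(\gamma n)$. By \eqref{eq:g}, $\max_yF_w(x_w,y)\le-\gamma/4$. Also $\max_yF_w(x,y)\ge-g_w(x)$ for all $x$, which gives (2).

\emph{Models.} Take $F_w(x)=\smax_v\big(-g_v(x)-\kappa\dist(v,w)\big)$, and let its oracle return the tangent function minus $\kappa$. Adjacent objectives differ by at most $\kappa$ everywhere, so (1) holds with $\delta=2\kappa$. We have $F_w\ge-g_w$ and $F_w(x_w)\le-3\gamma/16$, which gives (2).

\emph{Minimization with inexact gradients.} Apply Lemma~\ref{lm:cover} with $\beta=1-1/n$. On $\cX\times\cI^N$, attach to $b$ the exact oracle of the convex function
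\[
F_b(x,z)=\smax_a\big(8\Gamma\ip{\chi_a}z-g_{\bar a}(x)\big)-8\Gamma\ip{\chi_b}z .
\]
For $a\sim b$ we have $\norm{\chi_a-\chi_b}^2\le2/n$, and $\norm z\le\sqrt2\norm{(x,z)}$ always. Hence (1) holds with $\delta=16\Gamma/\sqrt n$, that is, with $\rho=256\Gamma/(\gamma\sqrt n)$. The term $a=b$ shows $F_b(x,z)\ge-g_{\bar b}(x)$. Moreover,
\[
F_b(x_{\bar b},\chi_b/2)=\smax_a\big(4\Gamma(\ip{\chi_a}{\chi_b}-1)-g_{\bar a}(x_{\bar b})\big).
\]
If $\dist(\bar a,\bar b)<n$, the term of $a$ is at most $-\gamma/4$ by \eqref{eq:g}. Otherwise $\ip{\chi_a}{\chi_b}\le1/2$, and the term is at most $-\Gamma$. Thus $\min F_b\le-3\gamma/16$, which gives (2). The product norm halves the squared deviation to $\gamma^2/32$.
\end{proof}

\subsection{A Compass in a Power}

\begin{proof}[Proof of Lemma~\ref{lm:power}]
Translate so that $0\in\cX$, and let $\eta=10^{-4}/n$. Choose a chain and $h=R_\eta f$ with $s^2:=\cE(h)\ge\cM(\eta)/4$. Choose covectors $J(\omega,\omega')=-J(\omega',\omega)$ with
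\[
\norm{J(\omega,\omega')}_*=\norm{h(\omega')-h(\omega)}/s,\qquad\ip{J(\omega,\omega')}{h(\omega')-h(\omega)}=\norm{h(\omega')-h(\omega)}^2/s .
\]
Then $\bE\norm{J(\omega_0,\omega_1)}_*^2=1$.

\emph{Step 1: the first step remains visible for time $n$.} For a vector-valued map $u$, put $\Phi(u)=\bE\ip{J(\omega_0,\omega_1)}{u(\omega_1)}$. By reversibility, $\Phi(u)=\frac12\bE\ip{J(\omega_0,\omega_1)}{u(\omega_1)-u(\omega_0)}$, so $|\Phi(u)|\le\frac12\sqrt{\cE(u)}$. Let
\[
a_t=\Phi(P^th)=\bE\ip{J(\omega_0,\omega_1)}{h(\omega_{t+1})}.
\]
Then $a_0=s/2$. Since $P^th=R_\eta P^tf$, we also have $|a_t|\le\frac12\sqrt{\cM(\eta)}\le s$ for all $t$.

For $1\le t\le n$, let $C_t=\frac1t\sum_{j<t}P^j$. From $(I-P)h=\eta(f-h)$ and $R_{1/t}^{-1}=I+t(I-P)$,
\[
h-P^th=\eta t\,R_{1/t}(C_t+I-P^t)(f-h).
\]
Here $R_{1/t}$ acts on a signed sum of six $\cX$-valued maps. As $\sqrt\cE$ is a seminorm, Lemma~\ref{lm:basic}$(i)$ gives
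\[
|a_t-a_0|\le3\eta t\sqrt{\cM(1/t)}\le3\sqrt{\eta t\,\cM(\eta)}\le0.06s .
\]

\emph{Step 2: making every short path typical.} Let $\beta=1-1/(4n)$, and fix $L\ge n$ with $\beta^L\le s$. Run $m$ independent copies of the chain, and extend $h$ and $J$ block by block. Call a sequence $(\omega_0,\dots,\omega_t)$ of product states bad if
\[
\norm{J(\omega_0,\omega_1)}_*>2\qquad\text{or}\qquad|\ip{J(\omega_0,\omega_1)}{h(\omega_t)}-a_{t-1}|>0.04s .
\]
For each $t\le L$, this has probability tending to zero as $m\to\infty$, by the law of large numbers. Apply Lemma~\ref{lm:graph} with all pairs usable, and take a connected component. We obtain points $h_w\in\cX^m$ and covectors $J_{uv}=-J_{vu}$ of norm at most $2$ such that
\begin{align}
&0.4s\le\ip{J_{v_0v_1}}{h_{v_t}}\le0.6s&&\text{on every path with }1\le t\le n,\label{eq:near}\\
&|\ip{J_{uv}}{h_w}|\le2s&&\text{if }\min\{\dist(u,w),\dist(v,w)\}<L.\label{eq:mid}
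\end{align}
For \eqref{eq:mid}, take a shortest path to $w$ from the closer endpoint and prepend the other endpoint.

The graph has no cycle $v_0,\dots,v_{t-1}$ with $t\le n$. Indeed, \eqref{eq:near} for the paths $v_0,v_1,\dots,v_{t-1}$ and $v_1,v_0,v_{t-1}$ would give $\ip{J_{v_0v_1}}{h_{v_{t-1}}}$ both signs.

\emph{Step 3: damping distant pairs.} Apply Lemma~\ref{lm:cover} with this $\beta$. Let $\mathcal K=\frac12(\cX-\cX)$, and on the cover define
\[
x_c=\tfrac12\chi_c\otimes h_{\bar c}\in\mathcal K^{mN},\qquad\lambda_{ab}=\tfrac14(\chi_a+\chi_b)\otimes J_{\bar a\bar b}.
\]
The functionals $\lambda_{ab}$ are antisymmetric and have norm at most one, and
\[
\lambda_{ab}(x_c)=\frac14\cdot\frac{\ip{\chi_a}{\chi_c}+\ip{\chi_b}{\chi_c}}2\cdot\ip{J_{\bar a\bar b}}{h_{\bar c}} .
\]
A path $a,b,\dots,c$ with at most $n$ edges projects to a non-backtracking walk, which is a path because there are no short cycles. The middle factor then lies in $[\beta^n,1]\subset[3/4,1]$. By \eqref{eq:near}, $\lambda_{ab}(x_c)\in[\gamma,2\gamma]$ with $\gamma=0.075s$.

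For any edge $ab$ and vertex $c$, either \eqref{eq:mid} applies, or the middle factor is at most $\beta^L\le s$ and the last factor is at most $2$ in absolute value. In both cases $|\lambda_{ab}(x_c)|\le s/2\le7\gamma$.

Finally, $(x,x')\mapsto(x-x')/2$ is a linear contraction of $\cX^{2mN}$ onto $\mathcal K^{mN}$. Pulling back the functionals and choosing preimages of the points gives a compass in $\cX^{2mN}$. By Lemma~\ref{lm:basic}$(i)$, $\gamma^2\ge0.075^2\cdot10^{-4}\cM(1/n)/4\ge10^{-7}\cM(1/n)$.
\end{proof}

\subsection{A Compass in a Single Copy}

\begin{proof}[Proof of Lemma~\ref{lm:single}]
Let $\tau$ be given by Lemma~\ref{lm:graph} for $\theta/4$ and $L=n$. Fix an integer $q\ge1152/(\theta^2\tau)$ and set $\eta=\theta(2n)^{-q}/4$. Suppose $\cM(\eta)>\theta$, and translate so that $0\in\cX$. Choose a chain, indexed by $t\in\mathbb Z$, and $h=R_\eta f$ with $\cE(h)>\theta$. Let $J$ be antisymmetric, with $\norm J_*\le1$ and $\ip{J(\omega,\omega')}{h(\omega')-h(\omega)}=\norm{h(\omega')-h(\omega)}$.

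\emph{Step 1: choosing the time scale.} For $t\ge1$ put $Y_t=\ip{J(\omega_0,\omega_1)}{h(\omega_t)}\in[-1,1]$. Since $\norm{h-P^jh}\le\eta j$ pointwise, for $t\le t'$ we have
\begin{equation}\label{eq:drift}
\big|\bE[Y_{t'}-Y_t\mid\omega_0,\dots,\omega_t]\big|\le\eta(t'-t).
\end{equation}
It follows that $\bE(Y_{t'}-Y_t)^2\le\phi(t')-\phi(t)$, where $\phi(t)=\bE Y_t^2+2\eta t$. In particular $\phi$ is nondecreasing, and it lies in $[0,2]$ up to time $(2n)^q$. Hence some $k=(2n)^j$ with $0\le j<q$ satisfies $\phi(2nk)-\phi(k)\le2/q$.

\emph{Step 2: the subsampled chain.} Put $t_i=k+(i-1)(2k-1)$ and $\zeta_i=\omega_{t_i}$. The chain $(\zeta_i)$ is stationary and reversible, with $t_0=1-k$, $t_1=k$ and $t_n\le2nk$. Define
\[
J'(\zeta_0,\zeta_1)=\bE[J(\omega_0,\omega_1)\mid\zeta_0,\zeta_1],\qquad b(\zeta_0,\zeta_1)=\ip{J'(\zeta_0,\zeta_1)}{h(\zeta_1)-h(\zeta_0)},
\]
with $J'=0$ on pairs of probability zero. The time reversal $t\mapsto1-t$ shows that $J'$ is antisymmetric, $b$ is symmetric, and $\bE b=2\bE Y_k$. Also $2\bE Y_1=\bE\norm{h(\omega_1)-h(\omega_0)}\ge\cE(h)>\theta$. By \eqref{eq:drift}, $\bE b\ge\theta/2$. Call a pair usable if $b\ge\theta/4$. As $b\le1$, this has probability at least $\theta/4$.

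For $1\le i\le n$, the Markov property gives
\[
\ip{J'(\zeta_0,\zeta_1)}{h(\zeta_i)-h(\zeta_1)}=\bE[Y_{t_i}-Y_k\mid\zeta_0,\dots,\zeta_i].
\]
This variable has second moment at most $2/q$. Call $(\zeta_0,\dots,\zeta_i)$ bad if the left side exceeds $\theta/24$ in absolute value. This has probability at most $1152/(q\theta^2)\le\tau$.

\emph{Step 3: the compass.} Take the labeled graph of Lemma~\ref{lm:graph}. Let $x_w$ be the value of $h$ at the label of $w$, and set
\[
\lambda_{uv}(x)=\frac\theta{4b_{uv}}\Big\langle J'_{uv},\,x-\frac{x_u+x_v}2\Big\rangle .
\]
Every edge is usable, so these functions are $1$-Lipschitz and bounded by one on $\cX$. They are antisymmetric, and $\lambda_{uv}(x_v)=\theta/8$. No path with at most $n$ edges is bad, so $\lambda_{v_0v_1}(x_{v_t})$ is within $\theta/24$ of $\theta/8$. It therefore lies in $[\theta/12,\theta/6]$.
\end{proof}

\section{Proof of the Characterization}

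\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lm:basic}$(i)$, changing the argument of $\cM$ by a constant factor changes its value by at most that factor.

\emph{Upper-bounds.} Theorem~\ref{thm:dual} gives an $(\eta,48\cM(\eta))$-regularizer on $\cX$, and hence on every power. With $\eta=\rho$, Theorem~\ref{thm:net} proves the first two upper-bounds. With $\eta=9\rho$ and $\sigma=\min\{1,48\cM(\eta)\}$, Theorem~\ref{thm:cg} gives $\Dgrad(\cX^m,\rho)=\cO(\cM(\rho))$.

For the remaining bound, put $K=\cM(\rho^2)/\rho^2\ge1/9$, $\eta=3888K\rho^2$ and $\sigma=48K\eta$. Then $\eta\ge\rho^2$, so $\sigma\ge48\cM(\eta)$, and $9\rho\sqrt\sigma=\eta$. If $\eta\le1$, Theorem~\ref{thm:cg} gives deviation $\cO(K^2\rho^2)$. Otherwise $K^2\rho^2$ exceeds a universal constant, and the bound holds because the diameter is one.

\emph{Lower-bounds.} Lemma~\ref{lm:power} with $n=\lceil448/\rho\rceil$ and Lemma~\ref{lm:hard}$(i)$ prove the first two. With $n=\lceil(1792/\rho)^2\rceil$, Lemma~\ref{lm:hard}$(ii)$ gives $\Dgrad(\cX^m\times\cI^N,\rho)=\Omega(\cM(\rho^2))$ for some $m,N$.

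It remains to absorb the cube into a power. A unit covector that norms a diameter gives an affine contraction of $\cX$ onto $\cI$. In $\cX^{2mN}$, average the first half of the blocks in groups of $N$. Average the second half in groups of $m$ and map each average to $\cI$. This defines an affine contraction $\Pi$ onto $\cX^m\times\cI^N$. A $\delta$-inexact gradient oracle for $F$ yields one for $F\circ\Pi$, and applying $\Pi$ to the outputs preserves accuracy and does not increase distances. Thus $\Dgrad(\cX^{2mN},\rho)\ge\Dgrad(\cX^m\times\cI^N,\rho)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:family}]
Assume (a). Then (b) and (c) follow from Theorem~\ref{thm:main}. For (d), take $\eta=9\rho\le1$ and $\sigma=\min\{1,48\cM_\cX(\eta)\}\ge\eta$. Both $\cX$ and $\cI^N$ have $(\eta,\sigma)$-regularizers, so Theorem~\ref{thm:cg} applies to their product.

If (a) fails, there is $\theta\in(0,1)$ such that for every $\eta$ some member has $\cM(\eta)>\theta$. By Lemma~\ref{lm:single}, for every $n$ some member contains an $(n,\theta/12,1)$-compass. Lemma~\ref{lm:hard} then bounds each supremum in (b), (c) and (d) below by $(\theta/12)^2/32$, for every $\rho>0$.
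\end{proof}

\section{Proof of the Separations}

\subsection{Distribution Functions}

\begin{proof}[Proof of Theorem~\ref{thm:cdf}]
$(i)$ Identify $x\in\cC_d$ with its piecewise linear interpolation on $[0,d+1]$. Then $A(x)_k=3\int_k^{k+1}x^2-3\int_{k-1}^kx^2$. For a difference $u$ of two such functions, which vanishes at both ends, integration by parts gives $\ip{A(x)}u=3\int u\,d(x^2)$. Hence
\[
\ip{A(x)}{y-x}\le3\int(1-x)\,d(x^2)=3\int_0^12t(1-t)\,dt=1 .
\]
Now let $u=x-y$ and $s=x+y$. Both $x$ and $y$ are nondecreasing, so $ds\ge|du|$, and
\[
\ip{A(x)-A(y)}{x-y}=3\int u\,d(us)=\frac32\int u^2\,ds\ge\frac32\int u^2|du|=\frac12\int|d(u^3)|\ge\norm u_\infty^3 .
\]
Since $t^3\ge\eta(t^2/\eta^{2/3}-1)_+$ for $t\ge0$, this proves \eqref{R2}. Apply Theorem~\ref{thm:cg} with $\eta=(9\rho)^{3/2}$ and $\sigma=9\rho$.

$(ii)$ Let $c=(\frac12,\dots,\frac12)$ and $\Psi(g)=\max_x\{\ip g{x-c}-\psi(x)\}$. This function is finite and convex, with subgradient $x(g)-c$ at $g$. Suppose that $\norm{x(g)-x(g')}_\infty\le1/4$ whenever $\norm{g-g'}_1\le\delta$.

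Let $T=\lceil16\epsilon/\delta\rceil$, $W=\delta T$ and $g_0=0$. We run a binary search on $\{1,\dots,2^T-1\}$. At step $t$, let $k$ be the midpoint of the remaining interval, and choose $\xi\in\{\pm1\}$ with $\xi(x(g_t)_k-\frac12)\le0$. Set $g_{t+1}=g_t+\delta\xi e_k$. Continue to the left of $k$ if $\xi=1$, and to the right otherwise. By convexity,
\[
\Psi(g_{t+1})-\Psi(g_t)\le\delta\xi\big(x(g_{t+1})_k-\tfrac12\big)\le\delta/4,
\]
so $\Psi(g_T)-\Psi(0)\le W/4$.

All negative entries of $g_T$ precede all positive ones. Thus $\ip{g_T}{x-c}$ has maximum $W/2$ on $\cC_d$, and it is never below $-W/2$. Since $x(tg_T)$ is $\epsilon$-optimal for its objective,
\[
\Psi(g_T)-\Psi(0)=\int_0^1\ip{g_T}{x(tg_T)-c}\,dt\ge\frac W2-\int_0^1\min\Big\{W,\frac\epsilon t\Big\}dt=\frac W2-\epsilon\Big(1+\log\frac W\epsilon\Big).
\]
The right side exceeds $W/4$ because $W\ge16\epsilon$, a contradiction.
\end{proof}

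\subsection{Classes of Bounded VC Dimension}

\begin{proof}[Proof of Theorem~\ref{thm:vc}]
Take a graph of minimum degree at least four and girth greater than $10n$~\cite{erdos}. For each vertex $w$, let $x_w$ be the indicator vector of the set of oriented edges
\[
S_w=\{(u,v):\dist(v,w)<\dist(u,w)\le n\}.
\]
Let $\mathcal H$ be the set of these vectors, and put $\lambda_{uv}(x)=\frac12(x(u,v)-x(v,u))$. Every path with at most $n$ edges is a shortest path, so this is an $(n,\frac12,\frac12)$-compass. For large $n$, Lemma~\ref{lm:hard} gives the stated deviations.

Suppose a set $U$ of nine oriented edges is shattered, and choose $w_0$ with $U\subseteq S_{w_0}$. The edges of $U$, and every $w$ with $S_w\cap U\ne\emptyset$, lie in the ball of radius $2n$ about $w_0$. By the girth bound, this ball is a tree whose distances agree with those of the graph. For such $w$, the trace $S_w\cap U$ is determined by two data. The first is the component containing $w$ after $U$ is removed from the tree, with at most ten possibilities. The second is the set of tails of edges of $U$ within distance $n$ of $w$.

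Balls in a tree do not shatter three points. Indeed, consider the point closest to the median of the three. A ball containing the other two also contains it, since the path from the center to one of those two passes through the median. By the Sauer--Shelah lemma, the second datum has at most $1+9+36=46$ possibilities. Counting the empty trace, there are at most $461<2^9$ traces, a contradiction.
\end{proof}

\end{document}
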